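\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\bA{\mathbf A}\def\bH{\mathbf H}\def\bI{\mathbf I}\def\bM{\mathbf M}
\def\bQ{\mathbf Q}\def\bR{\mathbf R}\def\bS{\mathbf S}\def\bT{\mathbf T}
\def\bX{\mathbf X}\def\bY{\mathbf Y}\def\bZ{\mathbf Z}
\def\be{\mathbf e}\def\bh{\mathbf h}\def\bu{\mathbf u}\def\bv{\mathbf v}
\def\bw{\mathbf w}\def\bx{\mathbf x}\def\bbeta{\boldsymbol\beta}
\def\hu{\widehat{\mathbf u}}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\calE{\mathcal E}\def\calG{\mathcal G}\def\calM{\mathcal M}\def\calN{\mathcal N}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Sup-norm Perturbation Bound for HOSVD}
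\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The higher order singular value decomposition (HOSVD) estimates the singular vectors of a tensor from the unfoldings of a noisy copy. Xia and Zhou proved that, under Gaussian noise, every linear form of such an estimate concentrates around a fixed multiple of its true value. Their proof expands the spectral projector in a resolvent series and bounds its bias term by term. We give a short proof that uses no expansion. The Davis--Kahan bound makes the singular vector a Lipschitz function on a set of high probability, a reflection symmetry locates its center, and Gaussian concentration finishes the argument. The proof has explicit constants. It also removes one of the two error terms, the restriction on the dimensions and the upper limit on the confidence level. A variant removes the dependence on the condition number.
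\end{abstract}

\section{Introduction}

A standard way to extract low rank structure from a tensor is to rearrange it into a matrix along each mode and compute the left singular vectors of these matrices. This is the HOSVD of \citet{DDV}. We study it in the model
\begin{equation}\label{eq:model}
\bY=\bA+\bZ\in\RR^{d_1\times d_2\times d_3},
\end{equation}
where $\bA$ is deterministic and $\bZ$ has independent $\calN(0,\sigma^2)$ entries, $\sigma>0$. The matrices involved are typically much wider than they are tall, and the usual two-sided perturbation bounds are then wasteful. Sharp one-sided bounds in the Euclidean norm were obtained by \citet{ZT}, \citet{CZ} and \citet{ZX}.

\citet{XZ} proved a finer result, which controls each entry of an empirical singular vector $\hu_k$. Let $\bM$ be the first unfolding of $\bA$, let $\bu_k$ be its $k$-th left singular vector, and let $\bar g_k$ be the $k$-th eigengap of $\bM\bM^\top$. Put
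\begin{equation}\label{eq:delta}
\delta:=\sigma d_1^{1/2}\|\bM\|+\sigma^2(d_1d_2d_3)^{1/2}.
\end{equation}
Their main theorem (Theorem~1 there) provides absolute constants $D_1,D_2$ with the following property. If $\bar g_k\ge D_1\delta$ and $d_2d_3e^{-d_1/2}\le1$, then there is a number $b_k\in[-1/2,0]$ with $|b_k|\le\sqrt2\,\delta/\bar g_k$ such that, for each $\bx\in\RR^{d_1}$ and $\log 8\le t\le d_1$,
\begin{equation}\label{eq:XZ}
\big|\ip{\hu_k}{\bx}-(1+b_k)^{1/2}\ip{\bu_k}{\bx}\big|
\le D_2\bigg(t^{1/2}\,\frac{\sigma\|\bM\|+\sigma^2(d_2d_3)^{1/2}}{\bar g_k}
+\frac{\sigma^2d_1\delta}{\bar g_k^2}\bigg)\|\bx\|_{\ell_2}
\end{equation}
with probability at least $1-e^{-t}$. For a $d\times d\times d$ tensor of rank one, this gives entrywise errors of order $(\log d/d)^{1/2}$ once $\|\bM\|$ is a large multiple of $\sigma d^{3/4}$.

Their proof follows \citet{KL} and \citet{KX}, where the correction $(1+b_k)^{1/2}$ appears earlier. It has two parts. For the fluctuation, the perturbation of $\hu_k\hu_k^\top$ is split into a linear term and a remainder, and Gaussian concentration is applied to a doubly truncated remainder. For the bias, the noise is modified, the remainder is written as a contour integral of an infinite series, and three separate independence arguments bound each term of the series.

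Later work has developed explicit series for spectral projectors \citep{Xia}, leave-one-out arguments \citep{AFWZ} and deterministic Newton expansions \citep{ZL}. Closest in subject are the bounds for linear forms of \citet{LCPC} and \citet{Wang}. Both allow much smaller eigengaps, but their bounds depend on the rank. Moreover, the first treats symmetric and sample covariance matrices, and the second would need a signal of order $\sigma d$ in the example above. Neither contains \eqref{eq:XZ}, and we know of no proof of \eqref{eq:XZ} other than the original one.

Our contribution is a proof in which the bias analysis is replaced by one identity, and the fluctuation analysis by one application of Gaussian concentration to $\hu_k$ itself. Besides Gaussian concentration, it quotes only Weyl's inequality and the standard net bound for the operator norm. It shows that the second term in \eqref{eq:XZ} is unnecessary, as are the conditions $d_2d_3e^{-d_1/2}\le1$ and $t\le d_1$.

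The individual ideas have precedents. We keep the centered Gram matrix used by \citet{ZT} and \citet{XZ}. Concentration of a locally Lipschitz spectral function is the method of \citet{KL}. Sign flips were used by \citet[Theorem~2]{FWWZ} to show that the mean of a sample spectral projector has the population eigenvectors; they credit a similar Gaussian result to \citet{Chen}. Orthogonal invariance is also a familiar tool in spiked models, see \citet{Paul}, \citet{SN} and \citet{CK}. What we add is that a single reflection, with $b_k$ defined through a median, supplies the set of constant probability that the concentration inequality needs.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} explains the method and states the results, and Section~\ref{sec:app} gives an application. The proofs are in Section~\ref{sec:proofs}, with two routine lemmas verified in the Appendix.

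\section{Preliminaries on Tensor and HOSVD}\label{sec:prelim}

\subsection{Notations}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_{\ell_2}$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\ell_\infty}$ for the largest absolute entry. The vectors $\be_i$ form the standard basis. The eigenvalues of a symmetric matrix $\bH$, repeated according to multiplicity, are $\mu_1(\bH)\ge\mu_2(\bH)\ge\cdots$. A median of a random variable $\xi$ is any number $a$ with $\PP(\xi\le a)\ge1/2$ and $\PP(\xi\ge a)\ge1/2$.

\subsection{HOSVD and Eigengaps}

The first unfolding $\calM_1(\bA)$ is the $d_1\times d_2d_3$ matrix whose $i$-th row lists the entries $A(i,\cdot,\cdot)$ in lexicographic order. The other two modes are obtained by permuting the indices, so we treat only the first. Write the singular value decomposition as
\[
\bM=\calM_1(\bA)=\sum_{j=1}^r\lambda_j\bu_j\bh_j^\top,\qquad \lambda_1\ge\dots\ge\lambda_r>0 .
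\]
The rank $r$ is arbitrary. With $\lambda_0=+\infty$ and $\lambda_{r+1}=0$, the eigengaps of $\bM\bM^\top$ are
\[
\bar g_k:=\min\big(\lambda_{k-1}^2-\lambda_k^2,\ \lambda_k^2-\lambda_{k+1}^2\big),\qquad 1\le k\le r .
\]
Note that $\bar g_k\le\lambda_k^2$, and that $\bar g_k>0$ exactly when $\lambda_k$ has multiplicity one. The HOSVD estimate $\hu_k$ is the $k$-th left singular vector of $\calM_1(\bY)$, signed so that $\ip{\hu_k}{\bu_k}\ge0$. Where this leaves a choice, any measurable choice will do.

\section{Main Results}\label{sec:main}

\subsection{Reflection Method for One-sided Spectral Analysis}

Reflect the column space through the axis $\bu_k$ and the row space through the axis $\bh_k$. Each term $\lambda_j\bu_j\bh_j^\top$ with $j\ne k$ changes sign twice, so $\bM$ is unchanged, and so is the law of the data. The estimate $\hu_k$ is replaced by its mirror image, and the average of the two lies on the line spanned by $\bu_k$.

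Let $\alpha$ be a median of $\ip{\hu_k}{\bu_k}$. The symmetry shows that every linear form of $\hu_k-\alpha\bu_k$ is nonpositive with at least constant probability. A Lipschitz function of a Gaussian matrix with this property is unlikely to exceed a large multiple of $\sigma$ times its Lipschitz constant. For $\hu_k$, the Davis--Kahan bound provides that constant.

\subsection{Perturbation of Linear Forms of Singular Vectors}

\begin{theorem}\label{thm:main}
In model \eqref{eq:model}, let $\delta$ be given by \eqref{eq:delta} and suppose that $\bar g_k\ge80\,\delta$. Let $1+b_k$ be a median of $\ip{\hu_k}{\bu_k}^2$. Then
\begin{equation}\label{eq:bk}
-(40\,\delta/\bar g_k)^2\le b_k\le0,
\end{equation}
and for every $\bx\in\RR^{d_1}$ and $t\ge1$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:main}
\big|\ip{\hu_k}{\bx}-(1+b_k)^{1/2}\ip{\bu_k}{\bx}\big|
\le160\,\Big(\frac{t}{d_1}\Big)^{1/2}\frac{\delta}{\bar g_k}\,\|\bx\|_{\ell_2}.
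\end{equation}
\end{theorem}

This contains every assertion of the theorem of Xia and Zhou.

\begin{corollary}[Theorem 1 of Xia and Zhou]\label{cor:XZ}
Let $D_1=1200$ and $D_2=160$, and suppose that $\bar g_k\ge D_1\delta$. Then $b_k\in[-1/2,0]$ and $|b_k|\le\sqrt2\,\delta/\bar g_k$. For each $\bx$ and $t\ge\log8$, the bound \eqref{eq:XZ} holds with probability at least $1-e^{-t}$. With the same probability, $\big||\ip{\hu_k}{\bu_k}|-1\big|$ is at most $|(1+b_k)^{1/2}-1|$ plus the right side of \eqref{eq:XZ} at $\bx=\bu_k$.
\end{corollary}

\begin{proof}
By \eqref{eq:bk}, $|b_k|\le1600(\delta/\bar g_k)^2\le\frac43\,\delta/\bar g_k<\frac12$. The right side of \eqref{eq:main} equals the first term of \eqref{eq:XZ}. The last assertion follows from the case $\bx=\bu_k$ and the triangle inequality.
\end{proof}

A union bound over $\bx=\be_1,\dots,\be_{d_1}$ with $t=2\log d_1$ gives the sup-norm bound, without the extra term $(d_1/(d_2d_3))^{1/2}$ of \citet[Corollary~1]{XZ}.

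\begin{corollary}\label{cor:sup}
If $d_1\ge2$ and $\bar g_k\ge80\,\delta$, then with probability at least $1-1/d_1$,
\[
\big\|\hu_k-(1+b_k)^{1/2}\bu_k\big\|_{\ell_\infty}
\le160\,\frac{\delta}{\bar g_k}\Big(\frac{2\log d_1}{d_1}\Big)^{1/2}
\le3\Big(\frac{\log d_1}{d_1}\Big)^{1/2}.
\]
\end{corollary}

\begin{remark}
The theorem of Xia and Zhou asserts only that some $b_k$ exists, but their proof uses $b_k^*=\EE\ip{\hu_k}{\bu_k}^2-1$. That choice is covered too. Put $\eps=\delta/(d_1^{1/2}\bar g_k)$. Integrating \eqref{eq:main} gives, for every unit vector $\bx$,
\[
\EE\ip{\hu_k-(1+b_k)^{1/2}\bu_k}{\bx}^2\le(1+e^{-1})(160\eps)^2\le(190\eps)^2 .
\]
At $\bx=\bu_k$, the triangle inequality in $L^2$ yields $|(1+b_k^*)^{1/2}-(1+b_k)^{1/2}|\le190\eps$. Summing over an orthonormal basis of $\bu_k^\perp$ yields $0\le-b_k^*\le(190\,\delta/\bar g_k)^2$. Thus Theorem~\ref{thm:main} holds for $b_k^*$, with $190$ and $350$ in place of $40$ and $160$.
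\end{remark}

\subsection{Removing the Condition Number}

The quantity $\delta$ involves $\|\bM\|=\lambda_1$ even when $\lambda_k$ is much smaller. As Xia and Zhou note, this constrains the condition number of $\bM$. The constraint disappears if the same proof is applied to the square root of the Gram matrix. This extension is not needed for the results above.

\begin{theorem}\label{thm:local}
Theorem~\ref{thm:main} remains true if $\delta$ is replaced, in the hypothesis and in both conclusions, by
$\delta_k:=3\big(\sigma d_1^{1/2}\lambda_k+\sigma^2(d_1d_2d_3)^{1/2}\big)$.
\end{theorem}

\section{Application to High Dimensional Clustering}\label{sec:app}

Suppose that an $n\times p$ matrix, $n\ge2$, has independent rows with laws $\calN(\ell_i\bbeta,\bI_p)$, where the labels $\ell_i\in\{-1,1\}$ are unknown. This is model \eqref{eq:model} with dimensions $(n,p,1)$ and $\sigma=1$, and
\[
\bu_1=n^{-1/2}(\ell_1,\dots,\ell_n)^\top,\qquad
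\frac{\delta}{\bar g_1}=\frac1{\|\bbeta\|_{\ell_2}}+\frac{(p/n)^{1/2}}{\|\bbeta\|_{\ell_2}^2}.
\]
Assume that, for a large enough absolute constant $D$,
\begin{equation}\label{eq:cluster}
\|\bbeta\|_{\ell_2}\ge D\max\big\{(\log n)^{1/2},\ (p\log n/n)^{1/4}\big\}.
\end{equation}
Then Corollary~\ref{cor:sup} applies and its first bound is at most $\frac12n^{-1/2}$, while $1+b_1\ge3/4$. Hence the signs of $\hu_1$ recover all the labels, up to a global flip, with probability at least $1-1/n$.

Theorem~4 of \citet{XZ} has $\max\{n^{1/6},p^{1/8}\}$ in place of $(\log n)^{1/2}$, because of the second term in \eqref{eq:XZ}. Condition \eqref{eq:cluster} has the order of the known exact recovery threshold, see \citet{Ndaoud} and \citet{AFW}.

\section{Proofs}\label{sec:proofs}

Dividing the data by $\sigma$ changes neither the singular vectors nor the ratios $\delta/\bar g_k$ and $\delta_k/\bar g_k$, so we take $\sigma=1$. From now on $\bY=\bM+\bZ$ denotes the unfolded $m_1\times m_2$ matrix, where $m_1=d_1$ and $m_2=d_2d_3$. No relation between $m_1$ and $m_2$ is assumed. Put
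\[
\bS:=\EE\,\bY\bY^\top=\bM\bM^\top+m_2\bI,\qquad s:=\|\bM\|+m_2^{1/2}.
\]
Then $\delta=s\,m_1^{1/2}$ and $\bar g_k\le\|\bS\|\le s^2$.

We use three standard facts. The first is a net bound for the Gram matrix, and the second is a form of the theorem of \citet{DK}. Both are proved in the Appendix.

\begin{lemma}\label{lem:noise}
If $20\,\delta\le y\le s^2$, then $\PP\big(\|\bY\bY^\top-\bS\|>y\big)\le2\exp\big(-y^2/(100s^2)\big)$.
\end{lemma}

\begin{lemma}\label{lem:DK}
Let $\bH_0$ be symmetric with $|\mu_j(\bH_0)-\mu_k(\bH_0)|\ge g>0$ for all $j\ne k$, and let $\bu$ be a unit eigenvector for $\mu_k(\bH_0)$. If $\bH$ is symmetric and $\|\bH-\bH_0\|\le g/4$, then $\mu_k(\bH)$ is simple and has a unique unit eigenvector $\bv_{\bH}$ with $\ip{\bv_{\bH}}{\bu}>0$. For any two such matrices $\bH,\bH'$,
\[
\sin\angle(\bv_{\bH},\bv_{\bH'})\le\frac{2\|\bH-\bH'\|}{g},\qquad
\|\bv_{\bH}-\bv_{\bH'}\|_{\ell_2}\le\frac{4\|\bH-\bH'\|}{\sqrt3\,g}.
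\]
\end{lemma}

The third is Gaussian concentration, in its form for two sets.

\begin{lemma}\label{lem:gauss}
Let $\calE_0,\calE_1\subset\RR^{m_1\times m_2}$ be Borel sets with $\|\bX-\bX'\|_{\ell_2}\ge\rho>0$ for all $\bX\in\calE_0$ and $\bX'\in\calE_1$. Then
$\PP(\bY\in\calE_0)\,\PP(\bY\in\calE_1)\le e^{-\rho^2/4}$.
\end{lemma}

This is Markov's inequality applied to the bound
$\EE\exp\big(\operatorname{dist}(\bY,\calE_0)^2/4\big)\le1/\PP(\bY\in\calE_0)$,
which holds for any Gaussian vector with identity covariance and the Euclidean distance. See \citet{Maurey} or \citet[Lecture~8]{Ball}.

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\bu=\bu_k$, $g=\bar g_k$ and $\eps=s/g$. Then $\eps\,m_1^{1/2}=\delta/g\le1/80$. The number $\alpha:=(1+b_k)^{1/2}\in[0,1]$ is a median of $\ip{\hu_k}{\bu}$. We may assume that $\|\bx\|_{\ell_2}=1$.

\paragraph{Step 1: the singular vector is Lipschitz on a large set.}
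Consider the closed set
\[
\calG:=\big\{\bX\in\RR^{m_1\times m_2}:\ \|\bX\bX^\top-\bS\|\le g/4\big\}.
\]
Since $20\,\delta\le g/4\le s^2$, Lemma~\ref{lem:noise} gives
\begin{equation}\label{eq:G}
\PP(\bY\notin\calG)\le2\exp\big(-1/(1600\,\eps^2)\big)\le2e^{-4}<1/4 .
\end{equation}
For $\bX\in\calG$, let $\bv(\bX):=\bv_{\bX\bX^\top}$ be given by Lemma~\ref{lem:DK} with $\bH_0=\bS$. Thus $\hu_k=\bv(\bY)$ when $\bY\in\calG$. Every $\bX\in\calG$ satisfies $\|\bX\|^2\le\|\bS\|+g/4\le\frac54s^2$. For $\bX,\bX'\in\calG$ we therefore have
\[
\|\bX\bX^\top-\bX'\bX'^\top\|\le\big(\|\bX\|+\|\bX'\|\big)\|\bX-\bX'\|\le\sqrt5\,s\,\|\bX-\bX'\|_{\ell_2},
\]
and Lemma~\ref{lem:DK} yields
\begin{equation}\label{eq:Lip}
\|\bv(\bX)-\bv(\bX')\|_{\ell_2}\le6\eps\,\|\bX-\bX'\|_{\ell_2}.
\end{equation}

\paragraph{Step 2: reflection.}
On $\calG$ define $f(\bX):=\ip{\bv(\bX)-\alpha\bu}{\bx}$, and let $\calE_0:=\{\bX\in\calG:f(\bX)\le0\}$. We claim that
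\begin{equation}\label{eq:eighth}
\PP(\bY\in\calE_0)\ge1/8 .
\end{equation}
Put
\[
\bR:=2\bu_k\bu_k^\top-\bI,\qquad \bQ:=2\bh_k\bh_k^\top-\bI,\qquad \widetilde\bX:=\bR\bX\bQ .
\]
The matrices $\bR$ and $\bQ$ are symmetric and orthogonal. They fix $\bu_k$ and $\bh_k$ respectively, and change the signs of $\bu_j$ and $\bh_j$ for $j\ne k$. Hence $\bR\bM\bQ=\bM$, and $\widetilde\bY=\bM+\bR\bZ\bQ$ has the same law as $\bY$.

Let $\bX\in\calG$. Since $\widetilde\bX\widetilde\bX^\top=\bR\bX\bX^\top\bR$ and $\bR\bS\bR=\bS$, we have $\widetilde\bX\in\calG$ and $\bv(\widetilde\bX)=\bR\bv(\bX)$. The sign is correct because $\bR$ preserves inner products with $\bu$. As $\bI+\bR=2\bu\bu^\top$, it follows that
\begin{equation}\label{eq:key}
f(\bX)+f(\widetilde\bX)=2\big(\ip{\bv(\bX)}{\bu}-\alpha\big)\ip{\bu}{\bx}.
\end{equation}
Because $\alpha$ is a median, $(\ip{\hu_k}{\bu}-\alpha)\ip{\bu}{\bx}\le0$ with probability at least $1/2$, whatever the sign of $\ip{\bu}{\bx}$. By \eqref{eq:G}, this inequality and $\bY\in\calG$ hold together with probability at least $1/4$. In that case \eqref{eq:key} shows that $\bY$ or $\widetilde\bY$ lies in $\calE_0$. These two events are equally likely, which proves \eqref{eq:eighth}.

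\paragraph{Step 3: concentration.}
For $y>0$ let $\calE_1:=\{\bX\in\calG:f(\bX)>y\}$. By \eqref{eq:Lip}, the sets $\calE_0$ and $\calE_1$ are at distance at least $y/(6\eps)$. Lemma~\ref{lem:gauss} and \eqref{eq:eighth} give $\PP(\bY\in\calE_1)\le8\exp(-y^2/(144\eps^2))$. The same holds with $-\bx$ in place of $\bx$. Adding \eqref{eq:G}, we obtain for $0<y\le2$
\[
\PP\big(|\ip{\hu_k-\alpha\bu}{\bx}|>y\big)
\le16\,e^{-y^2/(144\eps^2)}+2\,e^{-1/(1600\eps^2)}
\le18\,e^{-y^2/(6400\eps^2)} .
\]
For $y>2$ the probability is zero, so the final bound holds for all $y>0$. At $y=160\,\eps\,t^{1/2}$ with $t\ge1$, it equals $18e^{-4t}\le e^{-t}$. This is \eqref{eq:main}.

\paragraph{Step 4: the size of $b_k$.}
By Lemma~\ref{lem:noise}, $\|\bY\bY^\top-\bS\|\le20\,\delta\le g/4$ with probability at least $1-2e^{-4m_1}>1/2$. On this event, Lemma~\ref{lem:DK} with $\bH'=\bS$ gives $\ip{\hu_k}{\bu}^2\ge1-(40\,\delta/g)^2$. Every median of $\ip{\hu_k}{\bu}^2$ obeys the same bound, which proves \eqref{eq:bk}. \qed

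\subsection{Proof of Theorem~\ref{thm:local}}

Put $\bH(\bX):=(\bX\bX^\top)^{1/2}$, $\bT:=\bS^{1/2}$ and $\gamma:=\bar g_k/\big(3(\lambda_k+m_2^{1/2})\big)$. This time let $\eps:=1/\gamma$, so that $\eps\,m_1^{1/2}=\delta_k/\bar g_k\le1/80$. We quote two further facts. The first is the inequality of \citet{AY},
\begin{equation}\label{eq:AY}
\|\bH(\bX)-\bH(\bX')\|_{\ell_2}\le\sqrt2\,\|\bX-\bX'\|_{\ell_2},
\end{equation}
which extends from square to rectangular matrices by padding with zeros. The second is that every $L$-Lipschitz function $F$ satisfies $\operatorname{Var}F(\bY)\le L^2$ and $\PP(|F(\bY)-\EE F(\bY)|>y)\le2e^{-y^2/(2L^2)}$, see \citet[Theorems~3.20 and~5.6]{BLM}.

\paragraph{Eigengap of $\bT$.}
The eigenvalues $\tau_j=\mu_j(\bT)$ satisfy $|\tau_j^2-\tau_k^2|\ge\bar g_k$ for $j\ne k$, and $\bar g_k^{1/2}\le\tau_k\le\lambda_k+m_2^{1/2}$. If $\tau_j\le2\tau_k$, then $|\tau_j-\tau_k|\ge\bar g_k/(3\tau_k)$. Otherwise $\tau_j-\tau_k>\tau_k\ge\bar g_k/\tau_k$. In both cases $|\tau_j-\tau_k|\ge\gamma$, so Lemma~\ref{lem:DK} applies with $\bH_0=\bT$, $g=\gamma$ and $\bu=\bu_k$.

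\paragraph{Deviation of $\bH(\bY)$ from $\bT$.}
Let $\overline\bH:=\EE\bH(\bY)$, which is positive semidefinite. We have $\bT^2-\overline\bH^2=\EE(\bH(\bY)-\overline\bH)^2$. By \eqref{eq:AY} and the variance bound, every unit vector $\bw$ satisfies
\[
0\le\bw^\top(\bT^2-\overline\bH^2)\bw=\sum_{i=1}^{m_1}\operatorname{Var}\big(\be_i^\top\bH(\bY)\bw\big)\le2m_1 .
\]
If $\bw$ is an eigenvector of $\bT-\overline\bH$ with eigenvalue $\eta$, this quadratic form equals $\eta\,\bw^\top(\bT+\overline\bH)\bw$, and $\bw^\top(\bT+\overline\bH)\bw\ge|\eta|$. Hence $\|\bT-\overline\bH\|\le(2m_1)^{1/2}$.

Now let $y\ge20\,m_1^{1/2}$, so that $\|\bT-\overline\bH\|\le y/2$. By \eqref{eq:AY} and the tail bound, $|\bw^\top(\bH(\bY)-\overline\bH)\bw|$ exceeds $y/4$ with probability at most $2e^{-y^2/64}$ for each unit vector $\bw$. A union bound over the net of Appendix~\ref{app:noise} gives
\begin{equation}\label{eq:root}
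\PP\big(\|\bH(\bY)-\bT\|>y\big)\le2\cdot9^{m_1}e^{-y^2/64}\le2e^{-y^2/100}.
\end{equation}

\paragraph{Conclusion.}
Take $\calG:=\{\bX:\|\bH(\bX)-\bT\|\le\gamma/4\}$ and $\bv(\bX):=\bv_{\bH(\bX)}$. Again $\hu_k=\bv(\bY)$ when $\bY\in\calG$. The bound \eqref{eq:G} follows from \eqref{eq:root}, and \eqref{eq:Lip} follows from \eqref{eq:AY} and Lemma~\ref{lem:DK}. Since $\bH(\widetilde\bX)=\bR\bH(\bX)\bR$ and $\bR\bT\bR=\bT$, Steps~2 and~3 apply unchanged. Finally, \eqref{eq:root} at $y=20\,m_1^{1/2}$ and Lemma~\ref{lem:DK} give $\sin\angle(\hu_k,\bu_k)\le40\,\delta_k/\bar g_k$ with probability greater than $1/2$. This bounds $b_k$ as in Step~4. \qed

\appendix

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Fix a unit vector $\bw$. Then $\bY^\top\bw\sim\calN(\bM^\top\bw,\bI_{m_2})$, so $\xi:=\bw^\top(\bY\bY^\top-\bS)\bw$ is a noncentral chi-square variable minus its mean. For $|\theta|\le1/4$,
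\[
\log\EE e^{\theta\xi}
=\frac{2\theta^2\|\bM^\top\bw\|_{\ell_2}^2}{1-2\theta}-\frac{m_2}{2}\big(\log(1-2\theta)+2\theta\big)
\le4\theta^2\|\bM\|^2+2\theta^2m_2\le4\theta^2s^2,
\]
where we used $-\log(1-z)-z\le z^2$ for $|z|\le1/2$. Markov's inequality with $\theta=\pm y/(16s^2)$ gives $\PP(|\xi|>y/2)\le2e^{-y^2/(64s^2)}$.

The unit sphere of $\RR^{m_1}$ has a $1/4$-net with at most $9^{m_1}$ points, and every symmetric $\bH$ satisfies $\|\bH\|\le2\max_{\bw}|\bw^\top\bH\bw|$, where $\bw$ ranges over the net \citep[Lemmas~5.2 and~5.4]{Ver}. Therefore
\[
\PP\big(\|\bY\bY^\top-\bS\|>y\big)\le2\cdot9^{m_1}e^{-y^2/(64s^2)}\le2e^{-y^2/(100s^2)},
\]
because $m_1\le y^2/(400s^2)$ and $\frac1{64}-\frac{\log9}{400}>\frac1{100}$. \qed

\section{Proof of Lemma~\ref{lem:DK}}

Weyl's inequality $|\mu_j(\bH)-\mu_j(\bH_0)|\le\|\bH-\bH_0\|$ gives $|\mu_j(\bH)-\mu_k(\bH')|\ge g/2$ for all $j\ne k$. The case $\bH'=\bH$ shows that $\mu_k(\bH)$ is simple. Let $(\bw_j)$ be an orthonormal eigenbasis of $\bH$, ordered like the eigenvalues, and let $\bv'$ be a unit eigenvector of $\bH'$ for $\mu_k(\bH')$. Then
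\[
\|\bH-\bH'\|^2\ge\big\|(\bH-\mu_k(\bH')\bI)\bv'\big\|_{\ell_2}^2
\ge\frac{g^2}4\sum_{j\ne k}\ip{\bw_j}{\bv'}^2=\frac{g^2}4\sin^2\angle(\bw_k,\bv'),
\]
which is the first bound. The case $\bH'=\bH_0$ gives $\sin\angle(\bw_k,\bu)\le1/2$. So $\bv_{\bH}$ is well defined and makes an angle of at most $\pi/6$ with $\bu$. The angle $\phi$ between $\bv_{\bH}$ and $\bv_{\bH'}$ is then at most $\pi/3$, and
\[
\|\bv_{\bH}-\bv_{\bH'}\|_{\ell_2}=\frac{\sin\phi}{\cos(\phi/2)}\le\frac2{\sqrt3}\sin\phi .
\]
Together with the first bound, this gives the second. \qed

\end{document}
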